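\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\gb}{\bar{\mathbf g}}
\newcommand{\vv}{\mathbf v}
\newcommand{\uu}{\mathbf u}
\newcommand{\NN}{\mathbf N}
\newcommand{\zz}{\bm\zeta}
\newcommand{\tht}{\bm\theta}
\title{Signed-Power Momentum: Sharp Heavy-Tailed Complexity\\via Delayed Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
PowerStep moves along a signed power, with exponent $\beta$, of a momentum buffer. Its existing guarantee assumes bounded gradients and noise with $1+\beta$ moments, and it leaves a residual at the noise level. We determine the worst-case sample complexity of constant-parameter PowerStep, up to constant factors, for every $\beta\in(0,1)$, every noise moment $r\in(1,2]$ and every dimension. No gradient bound is assumed. For $r\le1+\beta$ and small $\eps$, the complexity is
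\[
\Theta\Big((L\Delta/\eps^2)^{\max\{1,\;r/(2r-2\beta)\}}\,(\sigma/\eps)^{r/(r-1)}\Big).
\]
The critical number of moments is therefore $2\beta$, not $1+\beta$. If $\beta\le r/2$, the unbounded PowerStep update attains the best known heavy-tailed rate of normalized methods, with one sample per step and in a stronger stationarity measure. If $\beta>r/2$, no step size, momentum coefficient or batch size attains that rate. The rate holds uniformly in the dimension exactly when $r-1\le\beta\le r/2$.
\end{abstract}

\section{Introduction}

Heavy-tailed gradient noise complicates stochastic optimization because one large sample can undo many steps of progress. The standard remedies bound the update by clipping, normalization or the sign map \citep{cutkosky2021,hubler2025,liuzhou2025,yu2026}. If the noise has $r\in(1,2]$ moments, normalized momentum finds an $\eps$-stationary point with $O(\eps^{-(3r-2)/(r-1)})$ samples, which is optimal in Euclidean geometry \citep{liuzhou2025}. Linear updates also converge \citep{fatkhullin2025,liu2026,yamada2026}, but their guarantees are slower. For example, \citet{fatkhullin2025} obtain $O(\eps^{-2r/(r-1)})$ for SGD under H\"older smoothness.

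Signed powers lie between these two families. They shrink large inputs but remain unbounded. Powerball \citep{yuan2019} applies such a power to the gradient, Stacey \citep{luo2025} uses one inside a primal--dual scheme, and HTMuon \citep{pang2026} and Muon$^p$ \citep{dong2026} apply one to singular values. PowerStep, due to \citet{lu2026}, applies it to a single momentum buffer. With exponent $\beta$ and $q=1+\beta$, their main theorem gives
\begin{equation}\label{eq:old}
\frac1T\sum_{t=1}^T\E\|\nabla f(\tht_{t-1})\|_q^q\le\frac{C_1}{\sqrt T}+\frac{C_2}{T}+C_\beta\bar\nu ,
\end{equation}
where $\bar\nu$ is the time-averaged $q$-th moment of the gradient error.

This bound leaves several questions open. It requires bounded gradients, and it is vacuous when $r<q$. Its residual does not improve with longer momentum, and $C_\beta\approx7.35\times10^4$ at the recommended value $\beta=0.1$. Its authors name the removal of the gradient bound and a sharper noise dependence as open problems. More broadly, to our knowledge it was not known how fast an update may grow with its input while keeping the rate of normalized methods.

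We answer these questions for the unmodified update.
\begin{itemize}
\item \textbf{Upper bound.} Theorem~\ref{thm:upper} holds for every $r>1$ without a gradient bound. It controls the left side of~\eqref{eq:old} whenever $r\ge2\beta$, even if the noise has no $q$-th moment. It also yields~\eqref{eq:old} with a residual coefficient below $3.6$ at $\beta=0.1$.
\item \textbf{Sharp noise dependence.} Theorem~\ref{thm:noise} identifies the order of the residual at every momentum coefficient. It also shows that the worst-case error at fixed hyperparameters stays bounded in $T$ exactly when $\beta\le r/2$.
\item \textbf{Sample complexity.} Theorem~\ref{thm:complexity} gives matching upper and lower bounds in the accuracy, noise level, smoothness, initial gap and dimension. There are two transitions, at $r=2\beta$ and at $r=1+\beta$.
\end{itemize}

\section{Algorithm}

Let $\Phi_\beta(\mathbf x)=\operatorname{sign}(\mathbf x)\odot|\mathbf x|^\beta$ with $0<\beta\le1$. Given $\gamma\in[0,1)$, $\eta>0$ and $\mathbf m_0=\mathbf0$, PowerStep iterates
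\begin{equation}\label{eq:alg}
\mathbf m_t=\gamma\mathbf m_{t-1}+\mathbf g_t,\qquad \tht_t=\tht_{t-1}-\eta\,\Phi_\beta(\mathbf m_t).
\end{equation}

\subsection{Geometry and Rescaling}
Put $q=1+\beta$, $p=q/\beta$ and $h=1-\gamma$. Then $1/p+1/q=1$ and
\begin{equation}\label{eq:dual}
\langle\vv,\Phi_\beta(\vv)\rangle=\|\vv\|_q^q,\qquad\|\Phi_\beta(\vv)\|_p=\|\vv\|_q^\beta .
\end{equation}
With $\vv_t=h\mathbf m_t$ and $\alpha=\eta h^{-\beta}$, iteration~\eqref{eq:alg} becomes
\begin{equation}\label{eq:ema}
\vv_t=\gamma\vv_{t-1}+h\mathbf g_t,\qquad\uu_t=\Phi_\beta(\vv_t),\qquad\tht_t=\tht_{t-1}-\alpha\uu_t .
\end{equation}

\subsection{Relation to Prior Analyses}
The closest guarantee is that of \citet{hubler2026} for \emph{normalized} steepest descent with momentum. In the present geometry, for $r\le q$, they bound the first moment of the gradient norm by $\eps$ with $O(L\Delta\eps^{-2}(\sigma/\eps)^{r/(r-1)})$ samples. Their steps have a fixed length, so a first moment of the momentum error suffices. For PowerStep, the same argument calls for a $q$-th moment of that error, which may be infinite. For $2\beta\le r\le q$ we obtain the same sample count for the $q$-th moment of the gradient norm. In this stronger measure, fixed-length steps are polynomially slower even without noise (Appendix~\ref{app:limits}).

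For unnormalized signed powers, \citet[Theorem~1]{luo2025} and \citet[Corollary~3]{lu2026} remove the residual by using large or growing batches. They assume finite variance and bounded gradients, and they bound the left side of~\eqref{eq:old} by $O(N^{-1/4})$ after $N$ samples. In fixed dimension with $r=2$, we obtain $O(N^{-q/4})$ at batch size one, and this order is exact for PowerStep.

\section{Convergence Analysis}

As in~\eqref{eq:old}, we study~\eqref{eq:alg} in exact arithmetic with no weight decay or clipping. Write $\gb_t=\nabla f(\tht_{t-1})$, and let $\mathcal F_t$ be the history through step $t$.

\begin{assumption}[Smoothness and initial gap]\label{as:f}
For constants $L,\Delta>0$, the function $f:\mathbb R^d\to\mathbb R$ satisfies $f(\tht_0)-\inf f\le\Delta$ and $\|\nabla f(\mathbf x)-\nabla f(\mathbf y)\|_q\le L\|\mathbf x-\mathbf y\|_p$.
\end{assumption}

\begin{assumption}[Heavy-tailed oracle]\label{as:o}
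We have $\mathbf g_t=\gb_t+\zz_t+\mathbf b_t$ with adapted $\zz_t$ and $\mathbf b_t$. For some $r\in(1,2]$,
\[
\E[\zz_t\mid\mathcal F_{t-1}]=\mathbf0,\qquad\E[\|\zz_t\|_q^r\mid\mathcal F_{t-1}]\le\sigma^r,\qquad\frac1T\sum_{t=1}^T\E\|\mathbf b_t\|_q^q\le b^q .
\]
\end{assumption}
The possibly biased oracle of~\eqref{eq:old} is the case $\sigma=0$, $b^q=\bar\nu$. We measure stationarity and averaged noise by
\[
S_s=\Big(\frac1T\sum_{t=1}^T\E\|\gb_t\|_q^s\Big)^{1/s},\qquad
\rho=\rho(h)=\sigma h^{1-1/r}\min\{d,1/h\}^{(1/q-1/r)_+}.
\]
The measure $S_s$ is nondecreasing in $s$, and $S_q^q$ is the left side of~\eqref{eq:old}.

\begin{theorem}[Stationarity under heavy tails]\label{thm:upper}
Let Assumptions~\ref{as:f}--\ref{as:o} hold. Put $s=q\min\{1,r/(2\beta)\}>1$ and $\Lambda=KL\eta/h^q$, where $K$ depends only on $\beta$ and $r$. For all $\gamma$, $\eta$ and $T$,
\begin{equation}\label{eq:main}
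S_s\le\max\big\{20D,\ 300(I+b+\rho),\ \Lambda^{1/(1-\beta)},\ J\big\},
\end{equation}
where
\[
D^q=\frac{\Delta h^\beta}{\eta T},\qquad I=\frac{\sqrt{2L\Delta}}{(hT)^{1/q}},\qquad J^q=\Lambda\rho^{2\beta}(1+hT)^{(2\beta/r-1)_+}.
\]
For $\beta=1$, we require $\Lambda<1$ and omit the third entry.
\end{theorem}

Suppose that $r\ge2\beta$, which is automatic for $\beta\le1/2$. Then $s=q$, and a fixed $\gamma$ with $\eta=c/\sqrt T$ gives $S_q^q\le O(T^{-1/2})+600^q(b+\rho)^q$. At $r=q$ we have $\rho^q=(1-\gamma)^\beta\sigma^q$, so the residual of unbiased noise vanishes as $\gamma\to1$. When $r<2\beta$, the term $J$ grows with the horizon. Both effects occur.

\begin{theorem}[Sharpness of the noise terms]\label{thm:noise}
Let $0<\beta<1$, $\sigma>0$ and $b=0$. Let $S^*$ be the supremum of $S_1$ over all instances in $\mathbb R^d$ that satisfy Assumptions~\ref{as:f}--\ref{as:o}.
\begin{enumerate}
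\item[(i)] For all $\gamma,\eta,T$, we have $S^*\ge c_\beta\min\{\rho,\sqrt{L\Delta}\}$, where $c_\beta>0$ depends only on $\beta$.
\item[(ii)] As $T\to\infty$ with all other parameters fixed, $S^*=\Theta\big(T^{(2\beta-r)_+/(qr)}\big)$.
\end{enumerate}
\end{theorem}

We now allow $\mathbf g_t$ to average $B$ oracle calls, each satisfying Assumption~\ref{as:o} with $b=0$. Let $N(\eps)$ be the least value of $BT$ for which some $(\gamma,\eta,B,T)$ guarantees $S_1\le\eps$ on every instance in $\mathbb R^d$.

\begin{theorem}[Sample complexity]\label{thm:complexity}
Let $0<\beta<1$, $1<r\le2$, $d\ge1$ and $0<\eps\le\sigma$. Suppose that $Q=L\Delta/\eps^2\ge10^7/\beta^2$, and define $M\ge1$ by $\rho(1/M)=\eps$. Then
\begin{equation}\label{eq:complexity}
N(\eps)=\Theta(Q^\kappa M),\qquad\kappa=\max\Big\{1,\frac{r}{2(r-\beta)}\Big\},
\end{equation}
with constants depending only on $\beta$ and $r$. The upper bound uses $B=1$ and also guarantees $S_s\le\eps$. The lower bound uses only additive i.i.d.\ noise.
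\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{lll}\toprule
Noise moments & Order of $N(\eps)$ & Gradient moment $s$\\\midrule
$r<2\beta$ & $Q^{r/(2r-2\beta)}\,(\sigma/\eps)^{r/(r-1)}$ & $qr/(2\beta)$\\
$2\beta\le r\le1+\beta$ & $Q\,(\sigma/\eps)^{r/(r-1)}$ & $q$\\
$r\ge1+\beta$ & $Q\,\min\{(\sigma/\eps)^p,\ (d^{1/q-1/r}\sigma/\eps)^{r/(r-1)}\}$ & $q$\\\bottomrule
\end{tabular}
\caption{The three regimes of Theorem~\ref{thm:complexity}.}
\end{table}

In fixed dimension, the exponent of $1/\eps$ equals $(3r-2)/(r-1)$ exactly when $\beta\le r/2$. In the worst case over dimensions, the exponent is
\[
\max\Big\{2,\frac r{r-\beta}\Big\}+\max\Big\{\frac r{r-1},\,1+\frac1\beta\Big\},
\]
which equals $(3r-2)/(r-1)$ exactly when $r-1\le\beta\le r/2$. All proofs are in Appendix~\ref{app:proofs}, together with an extension to powers of singular values.

\section{Discussion and Conclusion}

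An update need not be bounded to tolerate heavy tails. For signed powers, square-root growth preserves the rate of normalized methods for every tail index in fixed dimension, and $r/2$ is the exact threshold at tail index $r$. Above that threshold, a single sample can raise the objective enough to dominate the rest of the run. Below $r-1$, noise averages too slowly in high-dimensional $\ell_q$.

Our lower bounds concern PowerStep with constant hyperparameters and the time-averaged gradient norm. Whether adaptive schedules move the threshold remains open, as does the effect of weight decay and state quantization on it.

\appendix
\section{Complete Convergence Proofs}\label{app:proofs}

We work with~\eqref{eq:ema}. An unmarked norm is $\|\cdot\|_q$, and sequences vanish at indices $t\le0$. For a scalar sequence, $[x]_k=(T^{-1}\sum_{t=1}^T|x_t|^k)^{1/k}$ denotes a pathwise time average. For vectors, we apply this notation to their norms. Let $(\mathsf H\mathbf x)_t=h\sum_{i\le t}\gamma^{t-i}\mathbf x_i$. For $k\ge1$, neither a delay nor $\mathsf H$ increases $[\,\cdot\,]_k$. Define
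\[
\NN=\mathsf H\zz,\quad Y=[\gb]_q,\quad Y_b=[\mathbf b]_q,\quad U=\big[\|\vv\|^\beta\big]_2,\quad Z=\big[\|\NN\|^\beta\big]_2 .
\]
Smoothness gives $f(\mathbf y)\le f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf y-\mathbf x\rangle+\frac L2\|\mathbf y-\mathbf x\|_p^2$. Minimizing the right side over $\mathbf y$ at $\mathbf x=\tht_0$ shows that $\|\gb_1\|\le\sqrt{2L\Delta}$.

\paragraph{Explicit constants.}
We use
\[
\mu=\frac{L\alpha}h,\quad n=\lceil1/h\rceil,\quad\omega=\min\Big\{1,\frac r{2\beta}\Big\},\quad r'=\frac r{r-1},\quad K=\frac{10^6r'^2}{\beta^2}.
\]
Thus $\Lambda=K\mu$, $s=q\omega$, $\frac12<\omega\le1$, $n\le2/h$ and $\gamma^n\le e^{-1}$.

\paragraph{Proof idea and scope.}
Large noise enters the descent inequality through $\|\gb_t\|\|\NN_t\|^\beta$. Young's inequality would turn this into $\|\NN_t\|^q$. Instead, we cut $\NN_t$ into time blocks and compare $\gb_t$ with the gradient at the start of each block. That earlier gradient is known before the block is sampled, so its contribution needs only a first noise moment. The gradient changes only through the updates, which scale as a $\beta$-th power. The remaining contribution therefore involves $\|\NN_t\|^{2\beta}$.

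Several ingredients come from earlier work. The split of the momentum error into drift and noise follows \citet{cutkosky2020} and \citet{lu2026}. Conditioning on a delayed iterate is familiar from Markovian sampling \citep{bhandari2018}. A fractional moment of the accumulated squared gradient is used for linear updates by \citet{liu2026}. The martingale inequality~\eqref{eq:vbe} is a vector form of that of \citet{vonbahr1965}.

\subsection{Transform and Moment Bounds}

For $x,z\ge0$, let $\psi(x,z)=\min\{x^\beta z,\,xz^\beta\}$. In each variable separately, $\psi$ is concave, nondecreasing and zero at zero. Hence it is subadditive in each variable.

\begin{lemma}[Two-regime perturbation bound]\label{lem:psi}
For all $\mathbf g,\vv\in\mathbb R^d$,
\[
\langle\mathbf g,\Phi_\beta(\vv)\rangle\ge\|\mathbf g\|^q-3\psi(\|\mathbf g\|,\|\vv-\mathbf g\|).
\]
\end{lemma}
\begin{proof}
Write $x=\|\mathbf g\|$, $y=\|\vv\|$ and $z=\|\vv-\mathbf g\|$, and call the inner product $P$. We may assume $x>0$. By~\eqref{eq:dual} and H\"older's inequality, $P\ge y^\beta(y-z)$ and $P\ge-xy^\beta$. Also $y\ge x-z$.

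If $z\le x/2$, then $\psi=x^\beta z$ and
\[
P\ge(x-z)^\beta(x-2z)\ge x^q(1-z/x)(1-2z/x)\ge x^q-3\psi .
\]
If $z>x/2$, then $x^q\le2\psi$, and three cases remain. For $y\ge z$, we have $P\ge0$. For $y<z\le x$, we have $P\ge-x^\beta(2z-x)=x^q-2\psi$. For $y<z$ and $z>x$, we have $P\ge-xz^\beta=-\psi$. Each of these implies the claim.
\end{proof}

\begin{lemma}[Accumulated noise]\label{lem:noise}
Let $\bar r=\min\{r,q\}$. For $1\le\tau\le t$,
\begin{equation}\label{eq:block}
\E\Big[\Big\|h\sum_{i=\tau}^t\gamma^{t-i}\zz_i\Big\|^{\bar r}\,\Big|\,\mathcal F_{\tau-1}\Big]\le(2\rho)^{\bar r}.
\end{equation}
Moreover,
\begin{equation}\label{eq:Z}
z_*^2:=(\E Z^{2\omega})^{1/\omega}\le400r'^2\rho^{2\beta}(1+hT)^{1/\omega-1}.
\end{equation}
\end{lemma}
\begin{proof}
Let $1<r_0\le q_0\le2$. For scalars, $|x+y|^{q_0}+|x-y|^{q_0}\le2(x^2+y^2)^{q_0/2}\le2|x|^{q_0}+2|y|^{q_0}$. Sum over coordinates, then use the concavity and subadditivity of $x\mapsto x^{r_0/q_0}$. This gives
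\[
\|\mathbf x+\mathbf y\|_{q_0}^{r_0}+\|\mathbf x-\mathbf y\|_{q_0}^{r_0}\le2\|\mathbf x\|_{q_0}^{r_0}+2\|\mathbf y\|_{q_0}^{r_0}.
\]
If $\mathbf y$ is centered given $\mathbf x$, the conditional mean of the second term is at least $\|\mathbf x\|_{q_0}^{r_0}$ by Jensen's inequality. By induction, martingale differences $\mathbf y_i$ satisfy
\begin{equation}\label{eq:vbe}
\E\Big\|\sum_i\mathbf y_i\Big\|_{q_0}^{r_0}\le2\sum_i\E\|\mathbf y_i\|_{q_0}^{r_0},
\end{equation}
also conditionally on the initial history.

Take $(r_0,q_0)=(\bar r,q)$ and use $\sum_j\gamma^{jr_0}\le1/h$. The sum in~\eqref{eq:block} then has conditional $L^{\bar r}$ norm at most $2\sigma h^{1-1/\bar r}$. If $r>q$, we may also take $(r_0,q_0)=(r,r)$. Since $\|\cdot\|_r\le\|\cdot\|_q\le d^{1/q-1/r}\|\cdot\|_r$, this gives the bound $2\sigma d^{1/q-1/r}h^{1-1/r}$. The smaller of the available bounds is $2\rho$.

If $\omega=1$, then $2\beta\le\bar r$, and~\eqref{eq:Z} follows from~\eqref{eq:block}. Otherwise $r<2\beta\le q$, so $\rho=\sigma h^{1-1/r}$ and $2\beta\omega=r$. Let $n_0=\min\{n,T\}$. Split $\{1,\dots,T\}$ into at most $2T/n_0$ intervals of length at most $n_0$. On an interval that starts at $j+1$,
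\[
\NN_t=\gamma^{t-j}\NN_j+h\sum_{i=j+1}^t\gamma^{t-i}\zz_i .
\]
The weighted sum is a convex combination of the tail sums $\sum_{i=l}^t\zz_i$. Its norm is therefore at most $2\max_l\|\sum_{i=j+1}^l\zz_i\|$, with $l$ ranging over the interval. By Doob's $L^r$ inequality and~\eqref{eq:vbe}, the maximum of $\|\NN_t\|$ over the interval has $L^r$ norm at most
\[
2\rho+2hr'(2n)^{1/r}\sigma\le10r'\rho .
\]
Subadditivity of $x^\omega$ now gives $\E Z^{2\omega}\le(n_0/T)^\omega(2T/n_0)(10r'\rho)^r$. Finally, use $T/n_0\le1+hT$ and $1/\omega\le2$.
\end{proof}

\subsection{Drift and Alignment}

\begin{lemma}[Drift and update size]\label{lem:drift}
On every path, $[\gb-\mathsf H\gb]_q\le I+\mu U$ and $U\le(Y+Y_b)^\beta+Z$.
\end{lemma}
\begin{proof}
Induction gives
\[
\gb_t-(\mathsf H\gb)_t=\gamma^t\gb_1+\sum_{i=2}^t\gamma^{t-i+1}(\gb_i-\gb_{i-1}).
\]
The first term contributes at most $I$. Since $\|\gb_i-\gb_{i-1}\|\le L\alpha\|\vv_{i-1}\|^\beta$ and $q\le2$, the second contributes at most $\mu U$. For the other claim, use $\|\vv_t\|^\beta\le\|(\mathsf H(\gb+\mathbf b))_t\|^\beta+\|\NN_t\|^\beta$ and $2\beta\le q$.
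\end{proof}

\begin{lemma}[Delayed alignment]\label{lem:delay}
There is a random variable $W\ge0$ with $\E W\le4\rho\,\E(Y+2I)^\beta$ such that, on every path,
\[
\frac1T\sum_{t=1}^T\psi(\|\gb_t\|,\|\NN_t\|)\le W+\frac{16}{\beta^2}\mu UZ .
\]
\end{lemma}
\begin{proof}
For $k\ge0$ and $kn<t\le T$, put $\tau=\tau(t,k)=\max\{1,t-(k+1)n+1\}$ and
\[
\NN_{t,k}=h\sum_{i=\tau}^{t-kn}\gamma^{t-i}\zz_i=\gamma^{kn}\big(\NN_{t-kn}-\gamma^n\NN_{t-(k+1)n}\big).
\]
Terms with $t\le kn$ are taken to be zero. Since $\NN_t=\sum_k\NN_{t,k}$, subadditivity in both variables gives
\begin{equation}\label{eq:split}
\psi(\|\gb_t\|,\|\NN_t\|)\le\sum_k\|\gb_\tau\|^\beta\|\NN_{t,k}\|+\sum_k\|\gb_t-\gb_\tau\|\,\|\NN_{t,k}\|^\beta .
\end{equation}

Let $W$ be the time average of the first sum. The vector $\gb_\tau$ is $\mathcal F_{\tau-1}$-measurable, and~\eqref{eq:block} gives $\E[\|\NN_{t,k}\|\mid\mathcal F_{\tau-1}]\le2\rho e^{-k}$. For fixed $k$, the index $\tau(t,k)$ equals $1$ at most $n$ times and takes each other value at most once. Hence $T^{-1}\sum_t\|\gb_\tau\|^q\le Y^q+2I^q$. By Jensen's inequality, $T^{-1}\sum_t\|\gb_\tau\|^\beta\le(Y+2I)^\beta$. Summing over $k$ proves the bound on $\E W$.

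For the second sum, smoothness gives $\|\gb_t-\gb_\tau\|\le L\alpha\sum_{j=1}^{(k+1)n}\|\vv_{t-j}\|^\beta$. For fixed $k$, we therefore have
\[
[\gb_t-\gb_\tau]_2\le2(k+1)\mu U,\qquad\big[\|\NN_{t,k}\|^\beta\big]_2\le2e^{-\beta k}Z .
\]
Apply the Cauchy--Schwarz inequality in $t$, and use $\sum_k(k+1)e^{-\beta k}=(1-e^{-\beta})^{-2}\le4/\beta^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Summing the smoothness inequality along a path gives
\[
\frac1T\sum_{t=1}^T\langle\gb_t,\uu_t\rangle\le D^q+\frac\mu2U^2 .
\]
We have $\vv-\gb=(\mathsf H\gb-\gb+\mathsf H\mathbf b)+\NN$. Apply Lemma~\ref{lem:psi} and split $\psi$ accordingly. For the first part, use $\psi(x,z)\le x^\beta z$, H\"older's inequality in $t$ and Lemma~\ref{lem:drift}. For the second part, use Lemma~\ref{lem:delay}. We obtain
\[
Y^q\le D^q+3Y^\beta(I+Y_b)+3W+\mu\Big(\frac{U^2}2+3Y^\beta U+\frac{48}{\beta^2}UZ\Big).
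\]
Each of $U$, $Y^\beta$ and $Z$ is at most $(Y+Y_b)^\beta+Z$. With $\bar\mu=103\mu/\beta^2$, it follows that
\begin{equation}\label{eq:path}
Y^q\le D^q+3Y^\beta(I+Y_b)+3W+\bar\mu(Y+Y_b)^{2\beta}+\bar\mu Z^2 .
\end{equation}

Let $X=(\E Y^s)^{1/s}$. Since $s\le q$, we have $S_s\le X$. Also $X<\infty$. Indeed, $\beta s\le\min\{r,q\}$, so induction on
\[
\|\gb_{t+1}\|\le\|\gb_t\|+L\alpha\sum_{i\le t}\big(\|\gb_i\|^\beta+\|\mathbf b_i\|^\beta+\|\zz_i\|^\beta\big)
\]
shows that every $\gb_t$ has a finite $s$-th moment.

Raise~\eqref{eq:path} to the power $\omega$, use subadditivity, and take expectations. The inequalities of H\"older, Minkowski and Jensen give
\begin{gather*}
\E\big(Y^\beta(I+Y_b)\big)^\omega\le\big(X^\beta(I+b)\big)^\omega,\qquad
\E W^\omega\le\big(4\rho(X+2I)^\beta\big)^\omega,\\
\E(Y+Y_b)^{2\beta\omega}\le(X+b)^{2\beta\omega}.
\end{gather*}
Since $(\sum_{i=1}^5x_i^\omega)^{1/\omega}\le5^{1/\omega-1}\sum_ix_i$, we conclude that
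\begin{equation}\label{eq:master}
X^q\le5^{1/\omega-1}\Big(D^q+3X^\beta(I+b)+12\rho(X+2I)^\beta+\bar\mu(X+b)^{2\beta}+\bar\mu z_*^2\Big).
\end{equation}

Suppose that $X>300(I+b+\rho)$, since otherwise we are done. Then $(X+2I)^\beta\le1.01X^\beta$ and $(X+b)^{2\beta}\le1.01X^{2\beta}$. As $5^{1/\omega-1}\le5$,
\[
X^q\le5D^q+\tfrac14X^q+6\bar\mu X^{2\beta}+5\bar\mu z_*^2 .
\]
At least one of the first, third and fourth terms is at least $X^q/4$. These cases give, respectively,
\[
X\le20D,\qquad X^{1-\beta}\le24\bar\mu\le\Lambda,\qquad X^q\le20\bar\mu z_*^2\le J^q ,
\]
where the last inequality uses~\eqref{eq:Z}. The middle case is impossible if $\beta=1$ and $\Lambda<1$. This proves~\eqref{eq:main}.\hfill$\square$

\subsection{Hard Instances}

Here $0<\beta<1$, $\tht_0=\mathbf0$ and the batch size $B$ is arbitrary. A scalar instance extends to $\mathbb R^d$ by using only the first coordinate. For $G>0$ and $\ell\ge0$, let $\varphi_{G,\ell}$ be a function with derivative
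\[
\varphi_{G,\ell}'(x)=\min\{G,\ (G+L(x+\ell))_+\}.
\]
It is $L$-smooth, has slope $G$ on $[-\ell,\infty)$, and has initial gap $G\ell+G^2/(2L)$.

\begin{lemma}[Small steps]\label{lem:slope}
If $G^2\le L\Delta$ and $2\alpha TG^q\le\Delta$, some noiseless instance has $S_1=G$.
\end{lemma}
\begin{proof}
Take $f=\varphi_{G,\ell}$ with $\ell=\alpha TG^\beta$. Its gap is at most $\Delta$. Since $|v_t|\le G$, all iterates lie in $[-\ell,0]$.
\end{proof}

The next construction prescribes a trajectory and interpolates a function along it, a technique used by \citet{cartis2010}. The gap is bounded through the kinetic energy $|v|^q/q$, as in Hamiltonian descent \citep{maddison2018}.

\begin{lemma}[Long momentum]\label{lem:wave}
If $A>0$ and $3200(1+hT)A^2\le L\Delta$, some noiseless instance has $S_1\ge A/6$.
\end{lemma}
\begin{proof}
\emph{Trajectory.} Let $P$ be the least positive integer with $PL\alpha(hPA)^\beta\ge16A$, and put $\bar w=hPA$. We choose forces $F_t$ and set $w_0=0$ and $w_t=\gamma w_{t-1}+hF_t$.

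If $4hP>1$, take $F_t=A$ for all $t$. Then $0<w_t\le A<4\bar w$ for $t\ge1$.

Otherwise take $F_t=A$ for $t\le4P$. Then $w_t$ increases to $w_*=w_{4P}=(1-\gamma^{4P})A\in[2\bar w,4\bar w]$. Continue with
\[
F_{4P+j}=w_*+(A-w_*)\cos(\pi j/P),\qquad j\ge0 .
\]
This gives $w_{4P+j}-w_*=h(A-w_*)\sum_{i=1}^j\gamma^{j-i}\cos(\pi i/P)$. The cosines sum to zero over a period $2P$, so any consecutive run of them has sum at most $P$ in absolute value. The weighted sum is a convex combination of such runs. Thus $\bar w\le w_t\le5\bar w$ for $t\ge4P$.

Put $\ell_t=\alpha w_t^\beta$, $x_t=\sum_{i=1}^t\ell_i$ and $\delta_t=F_t-F_{t+1}$. In both cases, $0<w_t\le5\bar w$, $|F_t|\le A$ and $|\delta_t|\le L\ell_t/4$. For the last bound, note that $\delta_t=0$ outside the oscillating phase, and $|\delta_t|\le\pi A/P\le L\alpha\bar w^\beta/4$ within it.

\emph{Objective.} Define $f$ by $-f'(x)=A$ for $x\le0$ and
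\[
-f'(x)=\max_{0\le t\le T}\{F_{t+1}-L|x-x_t|\}\qquad\text{for }x\ge0 .
\]
Then $f$ is $L$-smooth and $-f'(x_t)=F_{t+1}$. PowerStep therefore has $v_t=-w_t$ and $\theta_t=x_t$.

\emph{Gap.} On $[x_{t-1},x_t]$, the graph of $-f'$ is a V with slopes $\mp L$. Integration gives
\[
f(x_{t-1})-f(x_t)=\ell_tF_{t+1}+\frac{\delta_t\ell_t}2+\frac{\delta_t^2}{4L}-\frac{L\ell_t^2}4\le\ell_tF_{t+1}-\frac{L\ell_t^2}{10}.
\]
On the first branch of each V, and beyond $x_T$, the function falls by at most $A^2/(2L)$. On the second branch it is concave. Hence $\inf f\ge\min_{0\le t\le T}f(x_t)-A^2/(2L)$. By convexity of $w^q$,
\[
\ell_tF_{t+1}=\frac\alpha hw_t^\beta(w_{t+1}-w_t)+\ell_tw_t\le\frac\alpha{qh}(w_{t+1}^q-w_t^q)+\ell_tw_t .
\]
For $1\le j\le T$, it follows that
\begin{equation}\label{eq:drop}
f(0)-f(x_j)\le\frac{25\alpha\bar w^q}h+\sum_{t=1}^j\Big(\ell_tw_t-\frac{L\ell_t^2}{10}\Big).
\end{equation}
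If $P\ge2$, minimality gives $PL\alpha\bar w^\beta<64A$, that is, $\alpha\bar w^q/h<64A^2/L$. Then~\eqref{eq:drop} is at most $1600(1+hT)A^2/L$.

If $P=1$, then $\bar w=w_1=hA$, and the first term of~\eqref{eq:drop} is $25A\ell_1$. Maximizing quadratics gives
\[
25A\ell_1-\frac{L\ell_1^2}{20}\le\frac{3125A^2}L,\qquad\ell_tw_t-\frac{L\ell_t^2}{20}\le\frac{5w_t^2}L\le\frac{125hA^2}L .
\]
In either case, the gap is at most $3200(1+hT)A^2/L\le\Delta$.

\emph{Stationarity.} If $F_1=\dots=F_T=A$, then $S_1=A$. Otherwise $T>4P$. Over one period, the cosine formula has mean square at least $w_*^2+(A-w_*)^2/2\ge A^2/3$. Replacing some of its values by $A$ cannot reduce this. Since $|F_t|\ge F_t^2/A$, any $2P$ consecutive values of $|F_t|$ have mean at least $A/3$. Disjoint windows of this length cover at least half of the horizon.
\end{proof}

Skewed two-point noise is a known obstruction to sign updates \citep{karimireddy2019}, and \citet{lu2026} observe that it biases $\Phi_\beta$. We match its skewness to the momentum window.

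\begin{lemma}[Short momentum]\label{lem:skew}
Let $\chi=(\beta/8)^{1/(1-\beta)}$. If $0<G\le\min\{\chi\rho(h/B)/8,\sqrt{L\Delta}\}$, some instance with additive i.i.d.\ noise has $S_1\ge G/2$.
\end{lemma}
\begin{proof}
Put $\pi_0=\chi h/B$. Let $k=1$ if $r\le q$, and $k=\min\{d,\lfloor B/h\rfloor\}$ otherwise. Then $k\pi_0\le1$. With $\varphi=\varphi_{G,0}$, take
\[
f(\tht)=\frac1k\sum_{i=1}^k\varphi(x_i),\qquad x_i=k^{1/p}\theta_i .
\]
The gap is $G^2/(2L)$, and $\partial_if=k^{-1/q}\varphi'(x_i)$. Assumption~\ref{as:f} follows from $\|\cdot\|_q\le k^{1/q-1/p}\|\cdot\|_p$ on $\mathbb R^k$.

Each oracle call selects at most one of the $k$ coordinates, each with probability $\pi_0$. Its noise in coordinate $i\le k$ is $2Gk^{-1/q}(\mathbf1\{i\text{ is selected}\}/\pi_0-1)$, which is centered. The $L^r$ norm of $\|\zz\|$ is at most
\[
2G\big(k^{1/r-1/q}\pi_0^{1/r-1}+1\big)\le4Gk^{1/r-1/q}\pi_0^{1/r-1}\le\frac{8G\sigma}{\chi\rho(h/B)}\le\sigma .
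\]

Fix $i$ and write $x_t=k^{1/p}\theta_{t,i}$ and $\tilde v_t=k^{1/q}v_{t,i}$. Then $x_t=x_{t-1}-\alpha\Phi_\beta(\tilde v_t)$. Let $C_j$ count the selections of $i$ in batch $j$, so that $\E C_j=\chi h$. Since $\varphi'\le G$,
\[
\tilde v_t\le R_t-y_t,\qquad R_t=\frac{2G}\chi\sum_{j=1}^t\gamma^{t-j}C_j,\qquad y_t=(1-\gamma^t)G .
\]
Subadditivity of $x^\beta$ and the bound $1-\gamma^\beta\ge\beta h$ give
\[
\E R_t^\beta\le\Big(\frac{2G}\chi\Big)^\beta\chi h\,\frac{1-\gamma^t}{\beta h}\le\frac{2\chi^{1-\beta}}\beta y_t^\beta=\frac{y_t^\beta}4 .
\]
For $R,y\ge0$, the cases $R\ge y$ and $R<y$ both give $\Phi_\beta(R-y)\le2R^\beta-y^\beta$. Hence $x_t\ge\alpha\sum_{j\le t}(y_j^\beta-2R_j^\beta)$. By Markov's inequality, $\mathbb P(x_t\ge0)\ge1/2$ for every $t$. The claim follows from $\|\nabla f\|\ge k^{-1}\sum_i|\varphi'(x_i)|$.
\end{proof}

The last instance is responsible for the transition at $r=2\beta$. One sample carries the iterate from a global minimum over a hill and onto a long, gentle descent.

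\begin{lemma}[A single large sample]\label{lem:spike}
Let $0<L_0\le L$, $V,G>0$ and $H=L_0\alpha V^\beta/(24h)$. Suppose that
\begin{equation}\label{eq:geom}
hT\ge8,\qquad V\ge4H,\qquad G\le\beta H/50,\qquad L_0\alpha TG^q\le H^2/2,
\end{equation}
and that
\begin{equation}\label{eq:adm}
V\le(h/B)\,\sigma\,(BT)^{1/r}.
\end{equation}
Then some instance with zero initial gap and additive i.i.d.\ noise has $S_1\ge G/24$.
\end{lemma}
\begin{proof}
Put $x_*=(2H+G)/L_0$ and $\ell=\alpha V^\beta/(\beta h)+\alpha TG^\beta$. Let $f$ be even with $f(0)=0$. On $[0,\infty)$, its derivative rises from $0$ to $H$ with slope $L_0$, then falls with slope $-L_0$ and reaches $-G$ at $x_*$. It stays at $-G$ on $[x_*,x_*+\ell]$, then rises with slope $L_0$ to $0$ and remains there. The final value of $f$ is
\[
\frac{H^2-G^2}{L_0}-G\ell=\frac{H^2-G^2-24GH/\beta-L_0\alpha TG^q}{L_0}\ge0 .
\]
Thus $f$ is $L$-smooth and $\inf f=f(0)$.

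Each oracle call adds $\pm VB/h$, each sign with probability $1/(2BT)$, and otherwise adds zero. By~\eqref{eq:adm}, this satisfies Assumption~\ref{as:o}. With probability at least $\frac14(1-\frac1{BT})^{BT-1}\ge\frac1{12}$, exactly one call is noisy and it occurs at a step $t_0\le\lceil T/4\rceil$. We work on this event.

Before $t_0$, the iterate and the buffer are zero. Write $w_j=-v_{t_0+j}$. By symmetry, we may assume $w_0=V$. As long as the iterates lie in $[0,x_*+\ell]$, we have $-G\le f'\le H$, so
\[
\gamma^jV-H\le w_j\le\gamma^jV+G .
\]
For $0\le j\le\lfloor1/(2h)\rfloor$, the lower bound gives $w_j\ge V/4$. These steps cover a distance of at least $\alpha V^\beta/(8h)=3H/L_0\ge x_*$. After that, $f'=-G$ keeps $w_j$ positive. The upper bound limits the total distance to $\alpha\sum_{j<T}(\gamma^{\beta j}V^\beta+G^\beta)\le\ell$. By induction, the iterates never leave $[0,x_*+\ell]$.

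The gradient therefore has magnitude $G$ on at least $T-\lceil T/4\rceil-1/(2h)\ge T/2$ steps.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:noise}}

Part (i) is Lemma~\ref{lem:skew} with $B=1$ and $c_\beta=\chi/16$. The upper bound in (ii) follows from Theorem~\ref{thm:upper}. For $r\ge2\beta$, the lower bound follows from (i).

For $r<2\beta$, apply Lemma~\ref{lem:spike} with $B=1$, $L_0=L$, $V=h\sigma T^{1/r}$ and $G^q=H^2/(2L\alpha T)$. Then $H=\Theta(T^{\beta/r})$ and $G=\Theta(T^{(2\beta-r)/(qr)})$. We have $H=o(V)$ because $\beta<1$, and $G=o(H)$ because $\beta(1-\beta)<r$. Hence~\eqref{eq:geom} holds for large $T$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:complexity}}

Constants in this proof depend only on $\beta$ and $r$. The function $\rho$ is a positive power of $h$, or a minimum of two such powers, with exponents between $1-1/\min\{q,r\}$ and $1/2$. Changing $\eps$ by a constant factor therefore changes $M$ by at most a constant factor.

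\paragraph{Upper bound.}
Take $B=1$, $h=1/M$ and $T=\lceil MQ^\kappa\rceil$, and choose $\eta$ so that $\Lambda=\eps^{1-\beta}Q^{1-\kappa}$. Then $\rho=\eps$ and $Q^\kappa\le hT\le2Q^\kappa$. Since $\kappa(2\beta/r-1)_+=\kappa-1$,
\[
D^q=\frac{KL\Delta}{\Lambda hT}\le K\eps^q,\qquad I\le\sqrt2\,\eps,\qquad\Lambda^{1/(1-\beta)}\le\eps,\qquad J^q\le3\eps^q .
\]
Theorem~\ref{thm:upper} gives $S_s\le C\eps$. Apply this with $\eps/C$ in place of $\eps$.

\paragraph{Lower bound.}
Suppose that $(\gamma,\eta,B,T)$ guarantees $S_1\le\eps$, and write $N=BT$. Apply Lemma~\ref{lem:slope} with $G=2\eps$, Lemma~\ref{lem:wave} with $A=12\eps$, and Lemma~\ref{lem:skew} with $G=4\eps$. Each would give $S_1\ge2\eps$, so a hypothesis of each must fail. As $Q\ge10^7$, we obtain
\begin{equation}\label{eq:three}
L\alpha T>\frac{L\Delta}{8\eps^q},\qquad hT\ge c_0Q,\qquad\rho(h/B)<\frac{32\eps}\chi,
\end{equation}
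where $c_0=10^{-6}$. The third inequality gives $B/h\ge cM$. With the second, it yields $N=(hT)(B/h)\ge cc_0QM$. This settles the case $r\ge2\beta$.

Now let $r<2\beta$. Choose $L_0$, $V$ and $G$ by
\[
L_0\alpha T=\frac{c_0L\Delta}{\eps^q},\qquad\Big(\frac V\eps\Big)^\beta=\frac{576\,hT}{c_0\sqrt Q},\qquad G=48\eps .
\]
Then $L_0\le L$ by~\eqref{eq:three}, and $H=24\sqrt{L\Delta}=24\sqrt Q\,\eps$. We check the four conditions in~\eqref{eq:geom}.
\begin{itemize}
\item $hT\ge c_0Q\ge8$.
\item $(V/\eps)^\beta\ge576\sqrt Q\ge1$, so $V\ge576\sqrt Q\,\eps\ge4H$.
\item $G\le\beta H/50$, because $\sqrt Q\ge100/\beta$.
\item $L_0\alpha TG^q\le48^2c_0L\Delta\le H^2/2$.
\end{itemize}
If~\eqref{eq:adm} held, Lemma~\ref{lem:spike} would give $S_1\ge2\eps$. Hence $V>(h/B)\sigma N^{1/r}$. Raise this to the power $\beta$ and substitute $hT=(h/B)N$:
\[
N^{1-\beta/r}>\frac{c_0}{576}\sqrt Q\,(\sigma/\eps)^\beta(B/h)^{1-\beta}.
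\]
Here $r<q$, so $\sigma/\eps=M^{1-1/r}$. Together with $B/h\ge cM$, this bounds the right side below by $c'\sqrt Q\,M^{1-\beta/r}$. Therefore $N\ge c''Q^{r/(2r-2\beta)}M$.\hfill$\square$

\subsection{Further Consequences}

\begin{corollary}[Biased oracles]
Let $\sigma=0$, fix $\gamma$, and take $\eta=c/\sqrt T$. As $T\to\infty$ with $b$ bounded,
\[
S_q^q\le O(T^{-1/2})+2^\beta3^qb^q .
\]
\end{corollary}
\begin{proof}
Take $r=2$, so that $\omega=1$ and $\rho=z_*=0$. The proof of Theorem~\ref{thm:upper} shows that $X$ stays bounded for large $T$. Since $\bar\mu=O(T^{-1/2})$, inequality~\eqref{eq:master} gives $X^q\le3X^\beta(I+b)+O(T^{-1/2})$. By Young's inequality, $3X^\beta(I+b)\le X^q/p+3^q(I+b)^q/q$. Finally, $(I+b)^q\le2^\beta(I^q+b^q)$ and $I^q=O(1/T)$.
\end{proof}
This is~\eqref{eq:old} without the gradient bound. The coefficient is below $3.6$ at $\beta=0.1$ and never exceeds $18$. The coefficient of \citet{lu2026} is smaller near $\beta=1$ but diverges as $\beta\to0$.

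\begin{corollary}[Powers of singular values]
Theorems~\ref{thm:upper}--\ref{thm:complexity} hold for matrix parameters if $\Phi_\beta$ acts on singular values, the norms are Schatten norms, and $d$ is the smaller matrix dimension.
\end{corollary}
\begin{proof}
The identities~\eqref{eq:dual}, H\"older's inequality and the norm comparisons hold for Schatten norms. The only coordinatewise step in the upper bound is at the start of Lemma~\ref{lem:noise}. Replace it by the Schatten-norm inequality $\|X+Y\|_{q_0}^{q_0}+\|X-Y\|_{q_0}^{q_0}\le2\|X\|_{q_0}^{q_0}+2\|Y\|_{q_0}^{q_0}$ for $1<q_0\le2$ \citep{mccarthy1967}. For the lower bounds, let the objective depend only on the diagonal and use diagonal noise. Taking the diagonal does not increase Schatten norms, so smoothness is preserved. The iterates stay diagonal and follow the vector recursion.
\end{proof}

\subsection{Interpretation and Limits}\label{app:limits}

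The measure $S_q$ separates PowerStep from methods whose steps all have one length $\eta$. Without noise, Theorem~\ref{thm:upper} with $\gamma=0$ and $\Lambda=\eps^{1-\beta}/2$ gives $S_q=O(\eps)$ after $\lceil Q\rceil$ steps. Now run a fixed-length method on $f(x)=Lx^2/2$ from a point with gradient $g=\sqrt{2L\Delta}>2\eps$, and suppose that $S_q\le\eps$. Then $T\ge2$. Consecutive gradients differ by $L\eta$, so $S_1\ge L\eta/3$ and $L\eta\le3\eps$. At least the first $g/(6\eps)$ gradients are then at least $g/2$, and the run must outlast them. This forces
\[
T\ge\frac g{6\eps}\Big(\frac g{2\eps}\Big)^q=\Omega(Q^{1+\beta/2}).
\]

Our constants are not optimized, and the hard instances may depend on the hyperparameters and the horizon. The norms in Assumptions~\ref{as:f}--\ref{as:o} also depend on $\beta$. The window $r-1\le\beta\le r/2$ therefore compares each exponent in its own geometry, and it does not by itself rank exponents on a given training problem.

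\end{document}
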